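\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sp}{\mathcal{O}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\rev}{\operatorname{rev}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The Cost of Static Concretization]
{The Cost of Static Concretization \\ beyond Safety and Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Safety and reachability controllers computed on an approximately bisimilar abstraction can be concretized as static state feedbacks. We study how far this extends to Muller specifications, for sampled switched affine systems in $\R^n$ with a common quadratic Lyapunov function and distinct equilibria. The cost of a static controller is the number of bits of sensor accuracy that it needs, against worst-case measurement errors, when the specification can be met with margin $\varepsilon$. Rabin conditions cost at most $\log_2(1/\varepsilon)+O(1)$ bits. For every such system and almost every sampling period, we prove that every other Muller condition still admits static controllers, but costs between $\Omega(\varepsilon^{-\alpha})$ and $O(\varepsilon^{-n})$ bits for the worst choice of regions, where $\alpha>0$. The exponent $n$ cannot be lowered. In each odd dimension $n\ge 3$, we also construct one sampled system for which boxes already force $\Omega(\varepsilon^{-(n-1)/8})$ bits.
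\end{abstract}

\maketitle

\section{Introduction}

A controller computed on an approximately bisimilar abstraction~\cite{GP07,GPT10} has to be turned into a controller for the plant. The general way of doing so runs a copy of the abstraction on line. For safety and reachability, Girard~\cite{Gir10} showed that this copy is unnecessary. A static state feedback can be read off the abstraction, and it does at least as well as the best controller for the specification tightened by twice the precision. He argued that such controllers are cheaper to implement and less exposed to unmodeled perturbations, and he left the extension to temporal logic for future work.

This paper determines how far that extension can go for contracting switched affine systems, a class that contains the power converter treated in~\cite{Gir10}. We consider Muller specifications: the state must stay in a bounded safe set, and the set of regions that it visits infinitely often must belong to a given family. On a finite abstraction such specifications may require memory. This does not settle the question for the plant, whose state keeps a trace of all the modes applied so far. A static feedback can use that trace as a memory if its sensor is accurate enough. We therefore ask how large a measurement error a static controller can tolerate, in the worst case over the regions, when the specification can be met with margin $\varepsilon$.

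The answer is a dichotomy. It holds for every system of the class with distinct equilibria, at almost every sampling period. For Rabin conditions, errors proportional to $\varepsilon$ are tolerated (Theorem~\ref{th:rabin}). For every other Muller condition, static controllers still exist, but the tolerated error $\eta$ satisfies
$$
\exp(-C\varepsilon^{-n})\le \eta\le \exp(-\varepsilon^{-\alpha}/C)
$$
for small $\varepsilon$ and some $\alpha,C>0$ (Theorems~\ref{th:upper} and~\ref{th:lower}). The number of correct bits that the sensor must deliver thus grows from logarithmic to polynomial in $1/\varepsilon$. This already happens for the task of visiting two regions infinitely often, where a controller with one bit of memory tolerates errors proportional to $\varepsilon$. For separated self-similar systems with a common contraction ratio we find the exact exponent, and it can be arbitrarily close to $n$ (Theorem~\ref{th:sharp}). The safe sets in these lower bounds are intricate, so we also construct a fixed system on which three boxes produce the same phenomenon (Theorem~\ref{th:box}). Finally, the lower bound of Theorem~\ref{th:lower} applies to the converter of~\cite{Gir10} at both sampling periods used there.

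The closest earlier works give conditions under which memory is unnecessary. Quantized static controllers for safety and reachability are obtained in~\cite{Gir13}, and static controllers for reach-and-stay specifications in~\cite{LL18}. A result of the same kind for stabilization appears in~\cite{ADG26}. Feedback refinement relations~\cite{RWR17} and memoryless concretization relations~\cite{CMGJ24} allow arbitrary specifications and add no memory during concretization, but they do not remove memory that the abstract controller needs. The memory requirements of Muller games on graphs are known~\cite{DJW97,Zie98}. Theorem~\ref{th:rabin} is a direct combination of~\cite{Zie98} with the idea of~\cite{RWR17}, and is included as a point of comparison. It is also known that memory can reduce the sensitivity of a stabilizing feedback to measurement errors~\cite{Son99}. To our knowledge, the accuracy needed to dispense with memory had not been quantified for contracting switched systems. The sources of the tools that we borrow are given where they are used.

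\section{Preliminaries}

We first describe the class of systems.

\begin{definition}
A {\it switched affine system} $\Sigma$ is given by vector fields $\dot x=A_p(x-e_p)$ on $\R^n$, indexed by modes $p\in P=\{1,\dots,m\}$, with $m\ge2$. It is {\it contracting} if there are an inner product and $\kappa>0$ such that $\langle x,A_px\rangle\le-\kappa\|x\|^2$ for all $x$ and $p$. It has {\it distinct equilibria} if $e_1,\dots,e_m$ are pairwise distinct.
\end{definition}

All systems below are contracting. Distances are measured in the norm of the definition; another norm would only change the constants. For a sampling period $\tau>0$, the sampled system $T_\tau(\Sigma)$ has the transitions
$$
x_{t+1}=f_{p_t}(x_t),\qquad f_p(x)=e_p+e^{\tau A_p}(x-e_p).
$$
We fix $0<\sigma\le\lambda<1$ such that, for all $x$, $x'$ and $p$,
\begin{equation}\label{eq:lip}
\sigma\|x-x'\|\le\|f_p(x)-f_p(x')\|\le\lambda\|x-x'\|.
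\end{equation}
We write $B(x,\varepsilon)$ for the closed ball. As in~\cite{Gir10}, the contraction and the expansion of a set $O$ are
$$
C_\varepsilon(O)=\{x \mid B(x,\varepsilon)\subseteq O\},\qquad
E_\varepsilon(O)=\bigcup_{x\in O}B(x,\varepsilon).
$$
Note that $O\subseteq C_\varepsilon(E_\varepsilon(O))$.

For a word $w=p_1\dots p_k$, let $f_w=f_{p_k}\circ\dots\circ f_{p_1}$. A {\it history} is a left-infinite word $\xi=\dots\xi_2\xi_1$ over $P$, whose last letter is $\xi_1$. It determines the state
$$
\pi(\xi)=\lim_{k\to\infty}f_{\xi_k\dots\xi_1}(0),
\qquad\text{and}\qquad \pi(\xi p)=f_p(\pi(\xi)).
$$
This coding of states by past modes also underlies the abstractions of~\cite{LGG13}. The map $\pi$ is continuous for the product topology, so its image $\Lambda$ is compact. The distance from any trajectory to $\Lambda$ tends to $0$.

Two quantities will be needed. Let $N(\delta)$ be the least number of balls of radius $\delta$, centered in $\Lambda$, that cover $\Lambda$. Then $N(\delta)=O(\delta^{-n})$ as $\delta\to0$. Let $\Delta(L)$ be the minimum of $\|\pi(\xi)-\pi(\xi')\|$ over distinct periodic histories $\xi,\xi'$ of period at most $L$. By the theorem of Fine and Wilf~\cite{FW65}, two such histories differ in their last $2L$ letters.

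\section{Static Controllers for Muller Specifications}

\subsection{Problem Formulation}

A {\it Muller condition} is a family $\F$ of subsets of $\{1,\dots,r\}$. It is a {\it Rabin condition} if the union of two sets outside $\F$ is always outside $\F$. Safety, B\"uchi, co-B\"uchi and parity conditions are of this type. The {\it patrol} condition, given by $r=2$ and $\F=\{\{1,2\}\}$, is not.

\begin{definition}
A {\it specification} with condition $\F$ is a tuple $\Sp=(O_s,O_1,\dots,O_r)$ of subsets of $\R^n$, with $O_s$ bounded. A sequence $(x_t)_{t\ge0}$ {\it satisfies} $\Sp$ if $x_t\in O_s$ for all $t$ and
$$
\{i \mid x_t\in O_i\text{ for infinitely many }t\}\in\F .
$$
It does so {\it with margin} $\varepsilon$ if every sequence $(x'_t)$ with $\|x'_t-x_t\|\le\varepsilon$ for all $t$ satisfies $\Sp$. We denote by $W_\varepsilon(\Sp)$ the set of initial states of the trajectories of $T_\tau(\Sigma)$ that satisfy $\Sp$ with margin $\varepsilon$.
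\end{definition}

From a state related to a point of $W_{2\varepsilon}(\Sp)$, any approximately bisimilar abstraction of precision $\varepsilon$ can meet the specification with margin $\varepsilon$, so concretization with memory succeeds. For pure safety, $W_{2\varepsilon}(\Sp)$ is the domain of the maximal controller for $C_{2\varepsilon}(O_s)$. This is the set that the static controller of~\cite{Gir10} is guaranteed to cover. We ask for the same kind of guarantee.

\begin{definition}
A {\it static controller} is a map $\St:\R^n\to2^P\setminus\{\emptyset\}$. It {\it enforces $\Sp$ from $x_0$ with tolerance $\eta$} if $(x_t)$ satisfies $\Sp$ whenever, for all $t\ge0$,
$$
\|\hat x_t-x_t\|\le\eta,\qquad p_t\in\St(\hat x_t),\qquad x_{t+1}=f_{p_t}(x_t).
$$
Let $\eta(\Sp,\varepsilon)$ be the supremum of the tolerances with which a single static controller enforces $\Sp$ from all states of $W_\varepsilon(\Sp)$, or $0$ if there is no such controller. The {\it cost} of $\F$ is
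$$
b_\F(\varepsilon)=\sup_{\Sp}\ \log_2\frac{1}{\eta(\Sp,\varepsilon)},
$$
where $\Sp$ ranges over the specifications with condition $\F$.
\end{definition}

No regularity or computability is required of $\St$. The function $b_\F$ is nonincreasing. We call $\ell(x)=\{i\mid x\in O_i\}$ the {\it color} of $x$. A sequence in $O_s$ satisfies $\Sp$ if and only if the union of its recurring colors belongs to $\F$.

\subsection{Rabin Conditions}

We use the following result of Zielonka~\cite{Zie98}. Consider a two-player game on a finite colored graph, in which the winner depends only on the set of recurring colors. If the sets that are losing for a player are closed under union, then this player has one memoryless strategy that wins from all of his winning positions.

\begin{theorem}\label{th:rabin}
Let $\Sigma$ be contracting and $\tau>0$. If $\F$ is a Rabin condition, then
$b_\F(\varepsilon)\le\log_2\frac{6}{(1-\lambda)\varepsilon}$.
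\end{theorem}

\begin{proof}
Fix $\Sp$ and let $\eta=(1-\lambda)\varepsilon/6$. Choose a lattice $Q$ and a quantizer $x\mapsto[x]\in Q$ with $\|[x]-x\|\le\eta$. We define a game on $Q$. At position $q$, the controller picks a mode $p$. The opponent then picks a color in $\ell(B(q,2\eta))$ and a next position in $Q\cap B(f_p(q),4\eta)$. The controller wins if the play stays in the finite set $Q\cap C_{2\eta}(O_s)$ and the union of the recurring colors is in $\F$. Delete the positions and moves from which the opponent can force an exit from this set. Zielonka's theorem applies to the remaining game and gives a memoryless strategy $u$, which we extend arbitrarily to $Q$.

Let $(\bar x_t)$ be a trajectory with margin $\varepsilon$, and let $q_0\in Q\cap B(\bar x_0,2\eta)$. If the controller plays the modes of $(\bar x_t)$, then $\|q_t-\bar x_t\|\le4\eta/(1-\lambda)$ by induction. Hence $B(q_t,2\eta)\subseteq B(\bar x_t,\varepsilon)$ for all $t$, and $q_0$ is a winning position.

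Let $\St(\hat x)=\{u([\hat x])\}$. In a closed-loop run from $\bar x_0$, the points $q_t=[\hat x_t]$ satisfy $\|q_t-x_t\|\le2\eta$ and $\|q_{t+1}-f_{p_t}(q_t)\|\le4\eta$. With the colors $\ell(x_t)$, they form a play that follows $u$ from a winning position. Therefore $(x_t)$ satisfies $\Sp$.
\end{proof}

\begin{remark}\label{rem:bit}
For the patrol condition, the same tolerance is achieved with one bit of memory. Color $q$ by the indices $i$ with $q\in C_{2\eta}(O_i)$. A trajectory with margin $\varepsilon$ visits both sets $C_\varepsilon(O_i)$ infinitely often, so the positions $q_0$ above are still winning. The game is a generalized B\"uchi game with two targets, and it suffices to remember which target is being pursued~\cite{DJW97}.
\end{remark}

\subsection{General Conditions}

For a general condition, we steer the state towards periodic trajectories and let the controller recognize its phase on them. The first lemma adapts the concretization of reachability controllers in~\cite{Gir10}, which selects the related state of least entry time.

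\begin{lemma}\label{lem:track}
Let $Z\subseteq\R^n$ be a finite set whose points are at mutual distance at least $\Delta>0$. Let $u:Z\to P$ satisfy $f_{u(z)}(z)\in Z$ for all $z\in Z$. Assume that the trajectories generated by $u$ in $Z$ satisfy $\Sp$ with margin $\varepsilon/2$. Then one static controller enforces $\Sp$, with tolerance $(1-\lambda)\min(\varepsilon,\Delta)/12$, from every state that has a trajectory in $C_{\varepsilon/2}(O_s)$ whose distance to $Z$ tends to $0$.
\end{lemma}

\begin{proof}
Let $\rho=\min(\varepsilon,\Delta)/4$ and $\eta=(1-\lambda)\rho/3$. Set $J=0$ on $Z$. For $q\notin Z$, let $J(q)$ be the least $j\ge1$ for which some trajectory $x_0,\dots,x_j$ from $q$ has $x_0,\dots,x_{j-1}$ in $C_{\varepsilon/2}(O_s)$ and $x_j$ in $E_\eta(Z)$. If there is no such $j$, let $J(q)=+\infty$. When $J(q)$ is finite, $q\in C_{\varepsilon/2}(O_s)$, and we can choose a mode $u(q)$ and a point $q^+$ such that
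$$
\|f_{u(q)}(q)-q^+\|\le\eta,\qquad J(q^+)\le\max(J(q)-1,0).
$$
On $Z$, we keep the given map $u$ and take $q^+=f_{u(q)}(q)$.

Given a measurement $\hat x$, the controller selects a minimizer $q$ of $J$ in $B(\hat x,\rho)$ and applies $u(q)$. It applies any mode if the minimum is infinite. Let $q_t$ be the point selected at time $t$. For an initial state as in the statement, $J(q_0)\le J(x_0)<+\infty$. If $J(q_t)$ is finite, then
$$
\|\hat x_{t+1}-q_t^+\|\le\eta+\lambda(\rho+\eta)+\eta\le\rho ,
$$
so $J(q_{t+1})\le J(q_t^+)$. Hence $J(q_t)$ is always finite, and $q_t\in Z$ for large $t$. A ball of radius $\rho$ contains at most one point of $Z$, so $q_{t+1}=q_t^+$ from then on. Since $\|x_t-q_t\|\le\rho+\eta\le\varepsilon/2$ for all $t$, the sequence $(x_t)$ satisfies $\Sp$.
\end{proof}

Next, we bound the periods that are needed.

\begin{lemma}\label{lem:period}
Let $\delta=(1-\lambda)\varepsilon/12$ and $L=2^{2^r}N(\delta)$. For every specification $\Sp$,
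$$
\eta(\Sp,\varepsilon)\ge\frac{1-\lambda}{12}\min(\varepsilon,\Delta(L)).
$$
\end{lemma}

\begin{proof}
We may assume that $\Delta(L)>0$. Consider the periodic histories $\xi$ of period at most $L$ whose periodic continuation, applied from $\pi(\xi)$, satisfies $\Sp$ with margin $\varepsilon/2$. Let $Z$ be their image under $\pi$. Each $z\in Z$ comes from only one such history, and we let $u(z)$ be the next letter of that history. These data satisfy the assumptions of Lemma~\ref{lem:track} with $\Delta=\Delta(L)$. It remains to show that each $\bar x_0\in W_\varepsilon(\Sp)$ has a trajectory in $C_{\varepsilon/2}(O_s)$ that approaches $Z$.

Let $(\bar x_t)$ be a trajectory with margin $\varepsilon$ and modes $(p_t)$. Let $Q$ be the set of centers of $N(\delta)$ balls of radius $\delta$ that cover $\Lambda$. For large $t$, choose $q_t\in Q$ with $\|q_t-\bar x_t\|\le2\delta$. Then
\begin{equation}\label{eq:pseudo}
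\|f_{p_t}(q_t)-q_{t+1}\|\le4\delta,\qquad B(q_t,5\varepsilon/6)\subseteq B(\bar x_t,\varepsilon)\subseteq O_s .
\end{equation}
The triples $(q_t,p_t,q_{t+1})$ that occur infinitely often are the edges of a strongly connected graph $G$. Call the set of colors $\ell(B(q,5\varepsilon/6))$ the {\it type} of a vertex $q$. There are at most $2^{2^r}$ types. Hence $G$ has a closed walk of positive length at most $L$ that meets every type present in $G$. Let $(q'_j)$ be its periodic repetition, and let $w$ be its word of modes.

We claim that every sequence with $x'_j\in B(q'_j,5\varepsilon/6)$ for all $j$ satisfies $\Sp$. It stays in $O_s$ by~\eqref{eq:pseudo}. Let $I$ be its set of recurring colors. Every type of $G$ meets $I$, and every color in $I$ belongs to a type of $G$. Moreover, $(q_t)$ eventually stays in $G$ and visits each of its types infinitely often. We can thus choose points $x''_t\in B(q_t,5\varepsilon/6)$, for large $t$, whose set of recurring colors is exactly $I$. They are within $\varepsilon$ of $\bar x_t$, so the union of the colors in $I$ belongs to $\F$. This proves the claim.

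Now follow $(\bar x_t)$ until a time at which $q_t=q'_0$, and then repeat $w$ forever. By~\eqref{eq:pseudo}, the trajectory from then on stays within $4\delta/(1-\lambda)=\varepsilon/3$ of $(q'_j)$. So does the periodic trajectory from $\pi(\dots www)$ to which it converges. By the claim, both have margin $\varepsilon/2$. The periodic trajectory therefore lies in $Z$, and the proof is complete.
\end{proof}

It remains to bound $\Delta(L)$ from below. We use a higher-order transversality argument of the kind used for self-similar sets in~\cite{Hoc14}.

\begin{lemma}\label{lem:generic}
Let $\Sigma$ be contracting with distinct equilibria.
\begin{itemize}
\item[(a)] If two histories $\xi,\xi'$ have different last letters, then $\pi(\xi)=\pi(\xi')$ for at most countably many $\tau$.
\item[(b)] For almost every $\tau>0$, there is $C$ such that $\Delta(L)\ge2^{-CL}$ for all $L\ge1$.
\end{itemize}
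\end{lemma}

\begin{proof}
Let $a=\max_p\|A_p\|$ and $\Omega=\{\tau\in\mathbb C\mid a|\operatorname{Im}\tau|<\kappa\operatorname{Re}\tau\}$. On this sector, $\|e^{\tau A_p}\|\le e^{a|\operatorname{Im}\tau|-\kappa\operatorname{Re}\tau}<1$. Hence the series
$$
\pi_\tau(\xi)=\sum_{j\ge1}e^{\tau A_{\xi_1}}\cdots e^{\tau A_{\xi_{j-1}}}\bigl(I-e^{\tau A_{\xi_j}}\bigr)e_{\xi_j}
$$
converges locally uniformly in $\tau\in\Omega$, and uniformly in $\xi$. For real $\tau$ its sum is $\pi(\xi)$, and it tends to $e_{\xi_1}$ as $\tau\to+\infty$. Choose a real linear form $l$ of norm one that separates the equilibria. The functions
$$
\varphi(\tau)=l\bigl(\pi_\tau(\xi)-\pi_\tau(\xi')\bigr),\qquad \xi_1\ne\xi'_1,
$$
form a compact family of holomorphic functions on $\Omega$, and none of them is identically zero. This proves (a).

Fix a compact interval $\mathcal I\subset(0,+\infty)$. By compactness, there are $k\ge1$ and $c>0$ such that $\max_{0\le j\le k}|\varphi^{(j)}(\tau)|\ge2c$ for all $\varphi$ in the family and all $\tau\in\mathcal I$. The derivatives of order at most $k+1$ are uniformly bounded on $\mathcal I$. We can therefore cut $\mathcal I$ into finitely many intervals so that, for each interval and each $\varphi$, some $j\le k$ has $|\varphi^{(j)}|\ge c$ throughout the interval. Let $0<\delta<c$. If $j=0$, the set $\{|\varphi|\le\delta\}$ misses the interval. If $j\ge1$, it meets the interval in a set of measure at most $C_j(\delta/c)^{1/j}$, with $C_j$ depending only on $j$; this is the sublevel set estimate of~\cite{CCW99}. Thus $\{\tau\in\mathcal I\mid|\varphi(\tau)|\le\delta\}$ has measure $O(\delta^{1/k})$, uniformly in $\varphi$.

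There are at most $m^{2L+2}$ pairs of periodic histories of period at most $L$. Take $\delta=m^{-3kL}$ and apply the Borel--Cantelli lemma. For almost every $\tau\in\mathcal I$ and all large $L$, every such pair with different last letters has images at distance at least $m^{-3kL}$. An arbitrary pair of distinct periodic histories of period at most $L$ is reduced to this case by deleting a common suffix of length less than $2L$. By~\eqref{eq:lip}, $\Delta(L)\ge\sigma^{2L}m^{-3kL}$ for large $L$. Since $\Delta$ is nonincreasing, (b) follows.
\end{proof}

\begin{theorem}\label{th:upper}
Let $\Sigma$ be contracting with distinct equilibria. For almost every $\tau>0$, every Muller condition $\F$ satisfies $b_\F(\varepsilon)=O(\varepsilon^{-n})$ as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:period}, $L=O(\varepsilon^{-n})$. Apply Lemma~\ref{lem:generic}(b).
\end{proof}

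Static controllers are therefore sufficient for all Muller specifications at these sampling periods. However, the bound lets the controller read about as many bits of the state as a grid abstraction has states. We now show that this is not an artifact of the proof.

\section{Lower Bounds for Non-Rabin Conditions}

\subsection{Forks}

The obstruction is a safe set in which every choice is preceded by the same long sequence of forced modes.

\begin{definition}\label{def:fork}
A bounded set $O_s$, two subsets $O_+,O_-$ of $O_s$ and a state $x_0$ form a {\it fork of length $L$ and margin $\varepsilon$} if there are two words $u_+,u_-$, called {\it blocks}, with the following properties. The blocks have length at least $2$, different first letters, and a common suffix of length $L$. Moreover:
\begin{itemize}
\item[(F1)] if a trajectory from $x_0$ stays in $O_s$ forever, its sequence of modes is a concatenation of blocks;
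\item[(F2)] every concatenation of blocks gives a trajectory from $x_0$ that stays in $C_\varepsilon(O_s)$;
\item[(F3)] along such a trajectory, the state that follows the first letter of a block $u_\pm$ lies in $C_\varepsilon(O_\pm)\setminus O_\mp$, and no other state lies in $O_+\cup O_-$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:fork}
Let $\F$ be a Muller condition that is not a Rabin condition, and consider a fork of length $L$ and margin $\varepsilon$. There is a specification $\Sp$ with safe set $O_s$ and regions in $\{\emptyset,O_s,O_+,O_-\}$ such that alternating the two blocks from $x_0$ satisfies $\Sp$ with margin $\varepsilon$, while no static controller enforces $\Sp$ from $x_0$ with tolerance $\lambda^L\diam(O_s)$.
\end{lemma}

\begin{proof}
Choose $I_+,I_-\notin\F$ with $I_+\cup I_-\in\F$. Let $O_i=O_s$ for $i\in I_+\cap I_-$, let $O_i=O_\pm$ for $i\in I_\pm\setminus I_\mp$, and let $O_i=\emptyset$ otherwise. The first assertion follows from (F2) and (F3).

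Suppose that $\St$ enforces $\Sp$ from $x_0$ with tolerance $\eta=\lambda^L\diam(O_s)$. We may replace $\St$ by a single-valued selection. Every finite closed-loop run extends to an infinite one, so by (F1) its modes form a prefix of a concatenation of blocks. The division into blocks is unique, because their first letters differ. Let $w$ be the common suffix of length $L$. At the end of each block, the state lies in $f_w(O_s)$, which has diameter at most $\eta$.

Fix $\hat x\in f_w(O_s)$. Let the sensor report $\hat x$ at the end of each block, and the true state at all other times. All blocks after the first one then begin with the same letter, so they are equal. By (F3), the set of indices of the regions visited infinitely often is $I_+$ or $I_-$. This is a contradiction.
\end{proof}

\begin{remark}\label{rem:dist}
The same bound holds for an exact sensor and additive state disturbances. At the end of every block, a disturbance of size at most $\lambda^L\diam(O_s)$ can put the state back where it was at the end of the first block. The second block is then repeated forever. In contrast, alternating the blocks in open loop withstands disturbances of size $(1-\lambda)\varepsilon$ at every step. On a long fork, static feedback is thus far less robust than no feedback at all.
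\end{remark}

\subsection{Construction of Long Forks}

We build the safe set so that it tests the last $O(\log(1/\varepsilon))$ modes. This requires a set of histories on which these modes can be read from the state.

\begin{definition}
A compact set $X$ of histories, closed under deletion of the last letter, is {\it separated} if the sets $f_p(\pi(X))$, $p\in P$, are pairwise disjoint. Its {\it gap} $g>0$ is the least distance between two of these sets.
\end{definition}

Let $X$ be separated, $\xi,\xi'\in X$ and $p,p'\in P$. Deleting the longest common suffix and using~\eqref{eq:lip}, we get
\begin{equation}\label{eq:read}
\|\pi(\xi p)-\pi(\xi'p')\|<g\sigma^K
\ \Longrightarrow\
\xi p\text{ and }\xi'p'\text{ have the same last }K+1\text{ letters.}
\end{equation}

Let $u_+,u_-$ be two words. For a proper suffix $v$ of one of them, possibly the empty word $\emptyset$, let $H_v$ be the set of histories made of a left-infinite concatenation of $u_+$ and $u_-$ followed by a word $v'$ with $v'v\in\{u_+,u_-\}$. We call $v$ the {\it remainder}, as it is what remains of the current block. Let $H=\bigcup_vH_v$. We say that the pair $(u_+,u_-)$ is {\it $K$-local} if the last $K$ letters determine the remainder. In other words, for distinct remainders $v_1$ and $v_2$, a history in $H_{v_1}$ and a history in $H_{v_2}$ never have the same last $K$ letters.

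\begin{lemma}\label{lem:local}
Let $u_+,u_-$ be a $K$-local pair of words of length at least $2$, with different first letters $p_+,p_-$ and a common suffix of length $L$. If $H$ is contained in a separated set with gap $g$, then there is a fork of length $L$ and margin $\varepsilon=g\sigma^K/2$, with $\diam(O_s)\le\diam(\Lambda)+g$.
\end{lemma}

\begin{proof}
Take $x_0\in\pi(H_\emptyset)$ and
$$
O_s=E_\varepsilon(\pi(H)),\qquad O_\pm=E_\varepsilon\bigl(f_{p_\pm}(\pi(H_\emptyset))\bigr).
$$
A concatenation of blocks keeps the state in $\pi(H)$, which gives (F2).

Say that a letter is {\it allowed} at $v$ if it is the first letter of $v$ or, when $v=\emptyset$, if it is $p_+$ or $p_-$. Every history in $H$ has the form $\xi'p'$, where $\xi'\in H$ and $p'$ is allowed at the remainder of $\xi'$. Let $\xi\in H_v$ and suppose that $\pi(\xi p)\in O_s$. By~\eqref{eq:read}, $\xi p$ has the same last $K+1$ letters as some such $\xi'p'$. Then $p=p'$, and $\xi'\in H_v$ by locality. Hence $p$ is allowed at $v$, and (F1) follows by induction on time.

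The same argument shows that $\pi(\xi p)\in O_\pm$ implies $v=\emptyset$ and $p=p_\pm$. Conversely, in that case $\pi(\xi p)\in C_\varepsilon(O_\pm)$. This gives (F3).
\end{proof}

Local pairs can have a common suffix that is exponentially long in $K$.

\begin{lemma}\label{lem:debruijn}
Let $m,k\ge2$. There is a word $w$ of length $m^k-1$ over $\{1,\dots,m\}$, not beginning with $1$, such that $(w,1w)$ is $k$-local. No concatenation of $w$ and $1w$ contains $k+1$ consecutive letters $1$.
\end{lemma}

\begin{proof}
By de Bruijn's theorem~\cite{dB46}, there is a cyclic word of length $m^k$ in which every word of length $k$ occurs exactly once. Rotate it so that it ends with $1^k$, and write it as $w1$. Then $w$ ends with $1^{k-1}$. It does not begin with $1$, because $1^k$ occurs only once.

In a left-infinite concatenation of $w$ and $1w$, every copy of $w$ is preceded by $1^{k-1}$. After $j\ge1$ letters of this copy, the last $k$ letters are therefore those that end at position $j$ of the cyclic word. After the first letter of a block $1w$, the last $k$ letters are $1^k$, which ends at position $m^k$. These $m^k$ words are distinct, so they determine the remainder. The word $1^k$ is always followed by the first letter of $w$, which proves the last assertion.
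\end{proof}

Let $X_M$ be the set of histories over $\{1,2\}$ with at least $M$ letters $1$ between any two letters $2$. The intersection $X_\infty$ of these sets consists of the histories over $\{1,2\}$ with at most one letter $2$.

\begin{theorem}\label{th:lower}
Let $\Sigma$ be contracting with distinct equilibria. For all but countably many $\tau>0$, the set $X_\infty$ is separated. Whenever it is separated, there are $\alpha,C>0$ such that every Muller condition $\F$ that is not a Rabin condition satisfies
$$
b_\F(\varepsilon)\ge\varepsilon^{-\alpha}/C\qquad\text{for all small enough }\varepsilon .
$$
\end{theorem}

\begin{proof}
The set $X_\infty$ is countable, so the first assertion follows from Lemma~\ref{lem:generic}(a).

Assume that $X_\infty$ is separated. Then so is $X_M$ for some finite $M$. Otherwise, for each $M$ we would have $\pi(\xi p)=\pi(\xi'p')$ with $\xi,\xi'\in X_M$ and $p\ne p'$, and a convergent subsequence would give such an equality in $X_\infty$. Fix this $M$, and let $g$ be the gap of $X_M$.

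Take the word $w$ of Lemma~\ref{lem:debruijn} over the alphabet $\{1,2\}$. Let $\chi$ be the substitution $\chi(1)=1^{M+1}$, $\chi(2)=21^M$, and let $u_+=\chi(w)$ and $u_-=\chi(1w)$. These words have different first letters and a common suffix of length $2^k-1$, and the associated set $H$ lies in $X_M$.

We check that they are $K$-local for $K=(k+2)(M+1)$. The last $K$ letters of a history in $H$ contain the complete images under $\chi$ of $k+1$ consecutive letters. One of these letters is a $2$, and its position reveals the boundaries between the images. The first letter of an image identifies it, even when the image is unfinished. We thus know the last $k$ letters before substitution, and how much of the last image has been applied. By Lemma~\ref{lem:debruijn}, this determines the remainder.

Let $\varepsilon_k=g\sigma^{(k+2)(M+1)}/2$. Lemmas~\ref{lem:local} and~\ref{lem:fork} give
$$
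b_\F(\varepsilon_k)\ge(2^k-1)\log_2(1/\lambda)-\log_2(\diam(\Lambda)+g).
$$
For small $\varepsilon$, take the largest $k$ with $\varepsilon_k\ge\varepsilon$. Since $b_\F$ is nonincreasing, the result follows with $\alpha=\ln2/((M+1)\ln(1/\sigma))$.
\end{proof}

When the set of all histories is separated and the modes contract equally in all directions, the upper and lower bounds match up to a constant factor.

\begin{theorem}\label{th:sharp}
Assume that~\eqref{eq:lip} holds with $\sigma=\lambda$ and that the sets $f_p(\Lambda)$ are pairwise disjoint. Then every Muller condition $\F$ that is not a Rabin condition satisfies
$$
b_\F(\varepsilon)=\Theta(\varepsilon^{-\alpha})\quad\text{as }\varepsilon\to0,\qquad\text{where }\alpha=\frac{\ln m}{\ln(1/\lambda)} .
$$
\end{theorem}

\begin{proof}
The set of all histories is separated; let $g$ be its gap. Lemmas~\ref{lem:debruijn} and~\ref{lem:local} give forks of length $m^k-1$ and margin $g\lambda^k/2$. The lower bound follows from Lemma~\ref{lem:fork} as above.

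The set $\Lambda$ is the union of the $m^k$ sets $f_w(\Lambda)$ with $w$ of length $k$, each of diameter $\lambda^k\diam(\Lambda)$. Hence $N(\delta)=O(\delta^{-\alpha})$. By~\eqref{eq:read}, $\Delta(L)\ge g\lambda^{2L}$. The upper bound follows from Lemma~\ref{lem:period}.
\end{proof}

For example, take $\dot x=e_p-x$, where $e_p$ ranges over $\{0,1\}^n$. For every $\tau>\ln2$, the maps $f_p$ send $[0,1]^n$ to disjoint subcubes, so Theorem~\ref{th:sharp} applies with $\alpha=n\ln2/\tau$. Any exponent below $n$ is exceeded on a whole interval of sampling periods. The exponent in Theorem~\ref{th:upper} is therefore optimal in every dimension.

\section{Application to a Power Converter and to Box Specifications}

\subsection{The Boost Converter}

The converter of~\cite{Gir10} has two modes $\dot x=A_px+b$. With the parameters of~\cite{GPT10}, and without rescaling the second variable, $b=(1/3,0)$ and
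$$
A_1=\begin{bmatrix}-\frac1{60}&0\\[2pt]0&-\frac1{70.35}\end{bmatrix},\qquad
A_2=\begin{bmatrix}-\frac1{60}-\frac{0.005}{3.015}&-\frac1{3.015}\\[2pt]\frac1{70.35}&-\frac1{70.35}\end{bmatrix}.
$$
It is contracting for $\|x\|^2=3x_1^2+70x_2^2$. The equilibrium $e_1=(20,0)$ of mode $1$ is not an equilibrium of mode $2$. Theorems~\ref{th:upper} and~\ref{th:lower} thus apply for almost every $\tau$.

We can also check that $X_\infty$ is separated for the two periods used in~\cite{Gir10}. Let $v=f_2(e_1)-e_1$. To two decimals, $v$ and the first row of $e^{\tau A_2}$ are
$$
(-0.08,\,0.28),\ (0.98,\,-0.33)\ \text{ for }\tau=1,\qquad
(-0.03,\,0.14),\ (0.99,\,-0.16)\ \text{ for }\tau=0.5 .
$$
Only the signs matter. The points of $\pi(X_\infty)$ are $e_1+y$, where $y=0$ or $y=e^{j\tau A_1}v$ with $j\ge0$. They satisfy $v_1\le y_1\le0\le y_2$. The first coordinate of $f_1(e_1+y)-e_1=e^{\tau A_1}y$ is greater than $v_1$. The first coordinate of $f_2(e_1+y)-e_1=v+e^{\tau A_2}y$ is at most $v_1$. Hence $X_\infty$ is separated, and the lower bound of Theorem~\ref{th:lower} holds for both periods.

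\subsection{Box Specifications}

The safe sets of the previous section have a number of pieces comparable to the length of the fork. One might hope that static controllers remain cheap for simple sets, such as the boxes used in~\cite{Gir10}. This is not the case: the number of sensor bits can be exponential in the length of the description of the specification.

\begin{theorem}\label{th:box}
Let $n\ge3$ be odd and $\tau=\ln2$. There are a contracting switched affine system on $\R^n$, with rational sampled maps and with five modes if $n=3$, and a constant $C$ with the following property. Let $\F$ be a Muller condition that is not a Rabin condition, and let $\varepsilon$ be small enough. Then there are a specification $\Sp$ and a state in $W_\varepsilon(\Sp)$ such that:
\begin{itemize}
\item[(a)] the safe set and the nonempty regions are boxes, whose corners have rational coordinates of $O(\log(1/\varepsilon))$ bits;
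\item[(b)] some static controller enforces $\Sp$ from this state with positive tolerance;
\item[(c)] no static controller does so with tolerance $\exp(-\varepsilon^{-(n-1)/8}/C)$.
\end{itemize}
\end{theorem}

In the proof, a single box forces the plant to run a counter. Storing digits in real coordinates is classical for piecewise affine maps~\cite{KCG94}. Here all modes contract, so the counter is read through a ratio of coordinates, which can expand; this mechanism also gives positive entropy in~\cite{KR06}. As the digits are read, they are copied into another coordinate, which restores their scale.

Write $n=2\nu+1$, and let the state be $(x,y,z)\in\R^\nu\times\R^\nu\times\R$. In this subsection, $\bar x$ is the mean of the entries of $x$, and inequalities between vectors hold entrywise. For $c\in\{0,1\}^\nu$ and $s\in\{-1,0,1\}$, let
$$
\iota(c)=(1,c_1,\dots,c_{\nu-1}),\qquad
\omega(s)=\bigl(\tfrac12+\tfrac s4,\tfrac12,\dots,\tfrac12\bigr).
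$$
There is a {\it digit mode} $\mathsf D_d$ for each $d\in\{0,1\}^\nu$. There is a {\it reset mode} $\mathsf R_{c,s}$ for each $c\in\{0,1\}^\nu$, with $s=0$ if $c_\nu=0$, and with $s=\pm1$ if $c_\nu=1$. Their sampled maps are
\begin{align*}
\mathsf D_d:\ &(x,y,z)\mapsto\Bigl(\frac{2x-zd}4,\ \frac{y+d}2,\ \frac z4\Bigr),\\
\mathsf R_{c,s}:\ &(x,y,z)\mapsto\bigl(y-c,\ \iota(c)+\omega(s)-\gamma^2x,\ 1+\gamma(z+\bar x)\bigr),
\end{align*}
where the constant $\gamma$ is fixed by the next lemma.

\begin{lemma}
For a small enough rational $\gamma\in(0,1)$, these maps are obtained by sampling a contracting switched affine system with period $\ln2$. The norm is given by $\|(x,y,z)\|^2=|x|^2+\gamma^{-2}|y|^2+\nu z^2$, where $|\cdot|$ is the Euclidean norm.
\end{lemma}

\begin{proof}
The map $\mathsf D_d$ is the flow at time $\ln2$ of $\dot x=-x-zd$, $\dot y=d-y$, $\dot z=-2z$. Since $|z\,d\cdot x|\le(|x|^2+\nu z^2)/2$, this field is contracting with $\kappa=1/2$.

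In the orthonormal coordinates $(x,y/\gamma,\sqrt\nu z)$, the linear part of every reset is $\gamma U$, where $U$ does not depend on $\gamma$ and has eigenvalues $\pm i$ and $1$. As $U$ has no eigenvalue in $(-\infty,0]$, it has a real logarithm $G$. Choose $\gamma$ with $\ln(1/\gamma)>\|G\|$. The field with matrix $(G+(\ln\gamma)I)/\ln2$, whose equilibrium is the fixed point of the reset, is contracting and has the required flow.
\end{proof}

Let $k$ be an even integer with $2^k\ge64\nu$. Set
$$
\theta=4^{-k},\qquad\beta=\frac1{16\nu},\qquad\varepsilon_k=2\beta\gamma\theta,
$$
so that $\theta\le2^{-k}\le\beta/4$. The three boxes are
\begin{align*}
O_s&=[0,1]^\nu\times[-1,3]^\nu\times\bigl[\tfrac\theta2,\ 1+\gamma\theta(\tfrac32+8\beta)\bigr],\\
O_\pm&=\bigl\{(x,y,z)\in O_s \bigm| z\ge\tfrac12,\ \pm(y_1-\tfrac32)\ge\tfrac18\bigr\}.
\end{align*}

A {\it configuration} of the counter is a pair $(a,c)$, with registers $a\in\{0,\dots,2^k-1\}^\nu$ and carries $c\in\{0,1\}^\nu$. Its {\it successor} is the configuration $(a',c')$ defined by
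\begin{equation}\label{eq:succ}
\rev(a)+\iota(c)=a'+2^kc',
\end{equation}
where $\rev$ reverses the $k$ binary digits of each entry. A state {\it encodes} $(a,c)$ {\it with sign} $s$ if, for some $s'\in\{-1,0,1\}$,
\begin{equation}\label{eq:enc}
\begin{gathered}
1\le z\le1+\gamma\theta(\tfrac32+6\beta),\qquad
|2^kx/z-a-\omega(s')|_\infty\le\beta,\\
|y-\iota(c)-\omega(s)|_\infty\le\beta/2 .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:round}
Start from a state that encodes $(a,c)$ with sign $s$. A word of length $k+1$ keeps the state in $O_s$ if and only if it consists of the $k$ digit modes that spell $a$, most significant digits first, followed by a reset $\mathsf R_{c',s''}$, with $c'$ given by~\eqref{eq:succ}. In that case all the states lie in $C_{\varepsilon_k}(O_s)$, and the last one encodes $(a',c')$ with sign $s''$.
\end{lemma}

\begin{proof}
Let $(x^0,y^0,z^0)$ be the initial state, and let $\psi=2^kx^0/z^0-a$. By~\eqref{eq:enc}, the entries of $\psi$ lie in $[3/16,13/16]$, we have $|\bar\psi-1/2|\le5\beta$, and $1\le z^0\le1+2\theta$. After $j$ digit modes with digits $d^1,\dots,d^j$, the state satisfies
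\begin{equation}\label{eq:digits}
z^j=4^{-j}z^0,\qquad
\frac{x^j}{z^j}=2^j\frac{x^0}{z^0}-\sum_{l=1}^j2^{j-l}d^l,\qquad
2^jy^j=y^0+\sum_{l=1}^j2^{l-1}d^l .
\end{equation}
We write $(x^+,y^+,z^+)$ for the state after the first reset.

Suppose that the word keeps the state in $O_s$. It contains a reset, since $k+1$ digit modes would give $z<\theta/2$. If the first reset came after $j<k$ digit modes, then $x^j\ge0$ would give $z^+\ge1+4\gamma\theta$, which is too large. So the word consists of $k$ digit modes and a reset $\mathsf R_{\tilde c,s''}$.

Let $\tilde a$ be the integer vector that the digits spell. Then $x^k/z^k=a-\tilde a+\psi$, and $x^k\ge0$ implies $a\ge\tilde a$. If $a\ne\tilde a$, the mean of $x^k/z^k$ is at least $1/\nu+1/2-5\beta=1/2+11\beta$. Then $z^+\ge1+\gamma\theta(3/2+11\beta)$, which is again too large. Hence $\tilde a=a$. By~\eqref{eq:succ}, \eqref{eq:enc} and~\eqref{eq:digits},
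\begin{equation}\label{eq:xplus}
\bigl|2^kx^+-2^k(c'-\tilde c)-a'-\omega(s)\bigr|_\infty\le\beta/2 .
\end{equation}
The entries of $a'+\omega(s)$ lie in $[1/4,2^k-1/4]$, so $x^+\in[0,1]^\nu$ implies $\tilde c=c'$.

Conversely, apply a word of the stated form. Since $4\theta\le\beta$,
$$
0\le z^+-1=\gamma\theta z^0(1+\bar\psi)\le\gamma\theta(1+2\theta)(\tfrac32+5\beta)\le\gamma\theta(\tfrac32+6\beta).
$$
Equation~\eqref{eq:xplus} holds with $\tilde c=c'$, and dividing $2^kx^+$ by $z^+$ changes each entry by at most $2^{k+1}\theta\le\beta/2$. Finally, $|\gamma^2x^k|_\infty\le z^k\le2\theta\le\beta/2$. Thus the last state encodes $(a',c')$ with sign $s''$.

It remains to check the margin. For $0\le j\le k$, equation~\eqref{eq:digits} gives
$$
x^j=z^j\,2^{j-k}\bigl((a\bmod2^{k-j})+\psi\bigr).
$$
The entries of $x^j$ therefore lie between $3\theta/16$ and $(1+2\theta)(1-\frac3{16}2^{-k})\le1-10\theta$. Moreover, $y^j\in[0,2]^\nu$ and $\theta\le z^j\le1+\gamma\theta(3/2+6\beta)$. Each coordinate is thus at distance at least $\varepsilon_k$ from the endpoints of its interval in $O_s$. The case $j=0$ also covers the last state, since it encodes a configuration. As $\|\cdot\|\ge|\cdot|_\infty$, all these states lie in $C_{\varepsilon_k}(O_s)$.
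\end{proof}

Each round reverses the registers, but the counter still has a long period.

\begin{lemma}\label{lem:count}
Let $\mu=2^{k/2+1}-1$. The successor map has a cycle of length $\mu^\nu$ that contains exactly one configuration with $c_\nu=1$.
\end{lemma}

\begin{proof}
Let $h=k/2$. For $0\le i,j<2^h$, let $[i,j]$ be the $k$-digit integer whose lower half is $j$ and whose upper half is the $h$-digit reversal of $i$. Then $\rev[i,j]=[j,i]$. The map $F(a)=\rev(a)+1$ sends $[i,j]$ to $[j,i+1]$ when $i<2^h-1$. From $0$, it runs through $[0,1],[1,1],[1,2],\dots$ and reaches $2^k-1$ after $\mu-1$ steps. Step $\mu$ produces the first carry and returns the register to $0$.

Iterate~\eqref{eq:succ} from the configuration $(0,0)$. Register $1$ is incremented at every step. Suppose that register $i$ is incremented exactly at the steps of an arithmetic progression of difference $\mu^{i-1}$. It holds $0$ until the first increment. Between two consecutive increments, it is reversed $\mu^{i-1}-1$ times, and this number is even. Its successive increments therefore iterate $F$ modulo $2^k$. It follows that $(a_i,c_i)$ eventually has period $\mu^i$, and that $c_i=1$ exactly on an arithmetic progression of difference $\mu^i$. For $i<\nu$, these are the steps at which register $i+1$ is incremented. The lemma follows by induction on $i$.
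\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:box}]
Take the largest even $k$ with $\varepsilon_k\ge\varepsilon$. For small $\varepsilon$, we have $2^k\ge64\nu$ and $\theta=\Theta(\varepsilon)$. Let $(a^*,c^*)$ be the configuration with $c^*_\nu=1$ on the cycle of Lemma~\ref{lem:count}, and let $(a,c)$ be its predecessor on the cycle. The state
$$
\bigl(2^{-k}(a+\omega(0)),\ \iota(c)+\omega(0),\ 1\bigr)
$$
encodes $(a,c)$ with sign $0$. Apply the $k$ digit modes that spell $a$, and take the result as the initial state.

By Lemmas~\ref{lem:round} and~\ref{lem:count}, the safe mode sequences from this state are exactly the concatenations of two blocks
$$
u_\pm=\mathsf R_{c^*,\pm1}\,w,\qquad\text{where $w$ has length } L=(k+1)\mu^\nu-1 .
$$
The word $w$ is the same in both blocks, because the sign does not enter~\eqref{eq:succ}. This gives (F1), and Lemma~\ref{lem:round} gives (F2) with margin $\varepsilon_k$. After a digit mode, $z<1/2$. After a reset with sign $s$, we have $z\ge1$ and $|y_1-3/2-s/4|\le1/32$. This gives (F3).

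We have obtained a fork of margin $\varepsilon_k$ and length $L\ge\mu^\nu\ge\theta^{-\nu/4}$. Let $\Sp$ be the specification given by Lemma~\ref{lem:fork}. Assertion (a) is clear. Assertion (c) holds because $\nu/4=(n-1)/8$, while $\lambda$ does not depend on $k$ and $\diam(O_s)$ is bounded.

For (b), alternate the two blocks. The trajectory stays in $C_{\varepsilon_k}(O_s)$ and converges to a periodic trajectory of period $2(L+1)$. The conditions~\eqref{eq:enc} define closed sets, so Lemma~\ref{lem:round} also applies along the periodic trajectory, which satisfies $\Sp$ with margin $\varepsilon_k$. By Lemma~\ref{lem:track}, it suffices to show that its $2(L+1)$ points are distinct.

From a point that is $j$ steps before the end of a block, where $0\le j\le L$, the longest common prefix of the safe mode sequences has length $j$. Two equal points must therefore have the same $j$. Applying this prefix to both, we would find that the states at the ends of $u_+$ and $u_-$ are equal, say to $q$. Then $f_w(\mathsf R_{c^*,1}(q))=f_w(\mathsf R_{c^*,-1}(q))$. This is impossible, because $f_w$ is injective and the two resets give values of $y_1$ that differ by $1/2$.
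\end{proof}

\section{Conclusion}

For contracting switched affine systems with distinct equilibria, and for almost every sampling period, static concretization extends to all Muller specifications. It keeps a tolerance at least proportional to the margin, uniformly over the regions, exactly for the Rabin conditions. For every other condition, the worst-case tolerance is exponentially small in a power of $1/\varepsilon$, and on suitable systems this happens even for boxes. For the patrol condition, one bit of memory removes the difficulty. Our lower bounds concern worst-case errors and guaranteed satisfaction; they do not address randomized controllers that are only required to succeed almost surely. We have not determined the exact exponent for systems in which the sets $f_p(\Lambda)$ overlap, nor whether boxes can force a polynomial number of bits for a fixed planar system that admits static controllers with positive tolerance.

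\end{document}
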